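# When Does the Eigengap Limit Graph Transfer? An Optimal Error Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu et al. (2026) bound the output shift of a graph model with spectral positional encodings (PEs) by two sampling errors and a domain discrepancy, each divided by an eigengap $\gamma$. Their sampling rate requires dense weighted graphs and Lipschitz graphons. We prove a sharper decomposition for all measurable graphons. It covers $n$-node graphs at every degree scale $d$ down to a constant, after high-degree nodes are pruned. The leading edge-noise term, of order $d^{-1/2}$, does not depend on $\gamma$: in the sampling error, the gap divides only $1/d$ and $n^{-1/2}$. For smooth set-based and message-passing backbones, the $d^{-1/2}$ term disappears. For eigenvector PEs and Lipschitz backbones, every term of the decomposition is attained up to a universal constant.

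## 1 Introduction

A graph foundation model is applied to graphs whose size, density and generator differ from those seen in training. Zhu et al. (2026) explain the resulting output shift through graphons. For a Lipschitz backbone with spectral PEs, their main theorem gives
$$
\text{output gap}\ \lesssim\ C_{\rm PE}\,(\varepsilon_1+\varepsilon_{\rm gra}+\varepsilon_2).
$$
Here $\varepsilon_i$ is the operator-norm distance from the $i$-th graph to its graphon, $\varepsilon_{\rm gra}$ is the distance between the graphons, and $C_{\rm PE}\asymp\sqrt k/\gamma$ for $k$ eigenvectors.

However, the operator norm is a costly measure of sampling error. Without regularity of the graphon, it can decay as slowly as $1/\sqrt{\log n}$, because it dominates the cut norm (Klopp & Verzelen, 2019). On sparse graphs, which Zhu et al. leave open, it is at least of order $d^{-1/2}$. The bound then says nothing once $\gamma\lesssim d^{-1/2}$.

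We instead expand the PE to first order in the edge noise. The first-order term contains no eigengap and averages out under smooth pooling. Only the remainder is amplified by $1/\gamma$.

**Our contributions.** (i) We prove a decomposition for both PE types and both backbone types, on arbitrary graphons and on dense or sparse graphs. It remains informative for gaps far below the noise level. (ii) We show that smooth backbones transfer at rate $1/d+n^{-1/2}$. (iii) We prove lower bounds that match the Eig-PE bound for Lipschitz backbones simultaneously in size, degree, gap, eigenvalues and PE dimension.

## 2 Related Work

**Graphon Transfer Theory.** Convergence of graph networks to graphon networks was developed by Ruiz et al. (2020), Keriven et al. (2020) and Maskey et al. (2023). Keriven & Vaiter (2023) include eigenvector PEs when $d\gtrsim\log n$. The recent synthesis of Keriven & Viegas (2026) records the transfer rate $d^{-1/2}$ for random edges, again with $d\gtrsim\log n$. We take the decomposition and its domain term from Zhu et al. (2026), and the comparison of signals at latent positions from Keriven et al. (2020).

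**Eigenvector Perturbation.** For low-rank signals with random noise, O'Rourke et al. (2018) showed that the gap need not divide the noise norm to the first power. Our three sampling terms have the shape of their bound. Related refinements include Eldridge et al. (2018), Agterberg (2023) for linear functionals, and Tang & Cape (2025) for infinite-rank kernels. Our approximate eigenvector is the one-step linearization of Abbe et al. (2020). These results concern a random matrix and its mean. Our contribution is an end-to-end bound for nonlinear models relative to an arbitrary graphon, valid at bounded degree, together with lower bounds on model outputs.

**Sampling and Regularization.** Eigenvalues of sampled bounded matrices were studied by Bhattacharjee et al. (2021) and Swartworth & Woodruff (2024). Lemma B.1 is a graphon version of such results, and uses their separation of large and small eigenvalues. Degree pruning is classical (Feige & Ofek, 2005; Le et al., 2017). Some regularization is needed at very low degree, where high-degree nodes determine the extreme eigenvalues (Benaych-Georges et al., 2019).

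## 3 Preliminaries

### 3.1 Notations

**Graphs and graphons.** A graphon is a symmetric measurable $W:[0,1]^2\to[0,1]$, with integral operator $T=T_W$. For node signals, put $\langle x,y\rangle_n=x^\top y/n$, $\|x\|_{q,n}=(\frac1n\sum_i|x_i|^q)^{1/q}$ and $\|x\|_n=\|x\|_{2,n}$. With several channels, $|x_i|$ is the Euclidean norm of row $i$.

**Sampling Model.** Draw $u_1,\dots,u_n$ independently and uniformly from $[0,1]$. Let $Sf=(f(u_i))_{i\le n}$, and let $P_{ij}=W(u_i,u_j)/n$ for $i\ne j$, with $P_{ii}=0$. The graph operator $\Delta$ comes from one of two models.

- *Weighted edges*, as in Zhu et al.: $\Delta=P$, and we set $d=\infty$. The diagonal $W(u_i,u_i)/n$ may also be kept.
- *Random edges*, with $1\le d\le n$: given $u$, the edges $A_{ij}\sim\mathrm{Bernoulli}(dP_{ij})$ are independent. Deleting all edges at nodes of degree above $2d$ gives $A'$, and $\Delta=A'/d$.

An edge is deleted with probability at most $ne^{-d/3}$, so for $d\ge C\log n$ our results also apply to the unpruned graph. We write $N=\Delta-P$.

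**Backbones.** Starting from the PE tokens $z_0$, a backbone computes
$$
z_\ell^j=\rho\Big(\sum_iM_\ell^{ji}\,h_\ell^{ji}(\Delta)z_{\ell-1}^i\Big)\quad(1\le\ell\le L),\qquad
f_\theta(G)=\rho_{\rm out}\Big(\frac1n\sum_{a=1}^n g(z_L(a))\Big).
$$
The case $L=0$ is the set backbone, and $L\ge1$ is message passing. Replacing $\Delta$ by $T$ and the average by an integral defines $f_\theta(W)$.

The backbone is *Lipschitz* if $\rho,g,\rho_{\rm out}$ are Lipschitz and the filters have Lipschitz derivatives on $[-2,2]$. It is *smooth* if, in addition, $\rho$ and $g$ have Lipschitz derivatives and the filters are $C^4$.

We write $L_\theta$ for a constant depending only on the backbone. For set backbones, $L_\theta=\mathrm{Lip}(\rho_{\rm out})\mathrm{Lip}(g)$ in the Lipschitz case, and $L_\theta=\mathrm{Lip}(\rho_{\rm out})(\mathrm{Lip}(g)+\mathrm{Lip}(\nabla g))$ in the smooth case.

**Confidence level.** Fix $\nu\ge1$ and $\delta\in[n^{-\nu},1/2]$. Constants $C,C_0$ depend only on $\nu$. Put
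$$
\omega=\sqrt{\log(2/\delta)/n},\qquad \sigma=\omega+d^{-1/2},\qquad \|f\|_*=\|f\|_2+\sigma\|f\|_\infty .
$$
For node signals, $\|x\|_*=\|x\|_n+\sigma\|x\|_\infty$.

### 3.2 Positional Encodings on Graph(on)s

Either end of the spectrum may be used, so fix a sign $\pm$. Let $\lambda_1\ge\lambda_2\ge\cdots\ge0$ be the positive eigenvalues of $\pm T$, padded with zeros, and assume $\lambda:=\lambda_k>0$. Let $\varphi_1,\dots,\varphi_k$ be corresponding orthonormal eigenfunctions. Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $\pm\Delta$, with eigenvectors $v_j$ orthonormal for $\langle\cdot,\cdot\rangle_n$. Denote the projectors onto the first $k$ eigenfunctions and eigenvectors by $\Pi$ and $\hat\Pi$.

**Definition 3.1 (PEs and their constants).**

| | Eig-PE | Proj-PE |
|---|---|---|
| $t_W$ | $(\varphi_1,\dots,\varphi_k)$ | $\Pi r$ |
| $t_G$ | $(v_1,\dots,v_k)$ | $\hat\Pi Sr$ |
| $\gamma$ | $\min_{j\le k}(\lambda_j-\lambda_{j+1})$ | $\lambda_k-\lambda_{k+1}$ |
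| $C_{\rm PE}$ | $\sqrt k/\gamma$ | $1/\gamma$ |
| $\kappa$ | $(\sum_{j\le k}\lambda_j^{-2})^{1/2}$ | $1/\lambda$ |

The readout $r=(r_1,r_2,\dots)$ has finitely many bounded channels. We normalize it by $\sum_i\|r_i\|_*^2\le1$, since a scalar can be absorbed into the backbone. As in Zhu et al., upper bounds for Eig-PE refer to suitably aligned eigenvector signs.

We have $\sum_j\lambda_j^2\le1$, and for Eig-PE also $\lambda_j\ge(k+1-j)\gamma$. Hence, for both encodings,
$$
\gamma\le\lambda\le k^{-1/2},\qquad 1/\lambda\le\kappa\le\min\{\gamma C_{\rm PE}/\lambda,\ 2/\gamma\}. \tag{1}
$$

## 4 Theoretical Results

We first locate the eigenvalues of $\Delta$, then expand the PE, and finally pass the expansion through the backbone. The proofs are in Appendices A and B. The two sampling errors that result are
$$
\varepsilon^{\rm sm}=\underbrace{\frac{\kappa}{\gamma d}}_{\text{second-order edge noise}}+\underbrace{C_{\rm PE}\sqrt{\frac{\log(2/\delta)}n}}_{\text{node sampling}},\qquad
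\varepsilon^{\rm Lip}=\underbrace{\frac{\kappa}{\sqrt d}}_{\text{first-order edge noise}}+\ \varepsilon^{\rm sm}.
$$

### 4.1 Sparse Graphs Keep Small Eigengaps

**Assumption 4.1 (Eigengap).** For a sufficiently large constant $C_0$,
$$
\gamma\ge C_0\Big(\sqrt{\frac{\log n}{n}}+\frac1{\lambda d}\Big).
$$

This allows $\gamma\ll d^{-1/2}$. For a fixed graphon with $\gamma>0$, it also allows constant $d$.

**Lemma 4.2 (Eigenvalue location).** Under Assumption 4.1, with probability at least $1-n^{-\nu-1}$, every $j\le k$ with $\lambda_j-\lambda_{j+1}\ge\gamma$ satisfies
$$
\mu_j\ge\lambda_j-\gamma/8,\qquad \mu_{j+1}\le\max\{\lambda_{j+1}+\gamma/8,\ 3\lambda/4\}.
$$

### 4.2 First-Order PE Noise Does Not See the Gap

**Proposition 4.3 (PE expansion).** Under Assumption 4.1, for either encoding, with probability at least $1-\delta$,
$$
\big\|t_G-St_W-NS\,T^{-1}t_W\big\|_n\le C\varepsilon^{\rm sm}.
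$$
Here $T^{-1}$ is the inverse of $T$ on the range of $\Pi$.

### 4.3 Model Transferability Between Graphs

**Theorem 4.4 (Graph transferability).** Let $\varepsilon=\varepsilon^{\rm Lip}$ for a Lipschitz backbone and $\varepsilon=\varepsilon^{\rm sm}$ for a smooth backbone. Either encoding may be used.

(a) Let $G$ be sampled from a measurable graphon $W$ under Assumption 4.1. With probability at least $1-\delta$,
$$
\|f_\theta(G)-f_\theta(W)\|\le CL_\theta\,\varepsilon .
$$

(b) Let $G^{(1)},G^{(2)}$ be such samples from $W^{(1)},W^{(2)}$, with their own sizes, degrees and errors $\varepsilon^{(1)},\varepsilon^{(2)}$. Let $\pi$ be a measure-preserving bijection, and put $W^\pi(x,y)=W(\pi(x),\pi(y))$ and $\varepsilon_{\rm gra}=\|T_{(W^{(1)})^\pi}-T_{W^{(2)}}\|$. For Proj-PE, suppose $r^{(2)}=r^{(1)}\circ\pi$. With probability at least $1-2\delta$,
$$
\big\|f_\theta(G^{(1)})-f_\theta(G^{(2)})\big\|\le CL_\theta\big(\varepsilon^{(1)}+C_{\rm PE}\,\varepsilon_{\rm gra}+\varepsilon^{(2)}\big),
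$$
where $C_{\rm PE}$ may be taken from either graphon.

This improves the decomposition of Zhu et al. in three ways.

*No graphon regularity is needed.* In their weighted model, the sampling term is $C_{\rm PE}\,\omega$ for every measurable graphon. Their rate carries the graphon's Lipschitz constant as an extra factor.

*Small gaps cost less.* By (1), we always have $\varepsilon^{\rm Lip}\lesssim C_{\rm PE}(d^{-1/2}+\omega)$, which is what an operator-norm argument gives for Lipschitz graphons. Now fix $k,\lambda,\delta$, and take $\gamma=d^{-1/2}$ with $1\ll d\le\sqrt n$. The operator-norm bound is of constant order, while ours is $O(d^{-1/2})$.

*Smooth backbones transfer faster.* For a fixed graphon, their error is $O(1/d+n^{-1/2})$. Thus about $n^{3/2}$ edges already achieve the dense rate.

### 4.4 Every Term Is Necessary

**Theorem 4.5 (Lower bounds).** There is a universal $c>0$ with the following property. Fix $k=2m$ and $\bar\lambda_1>\dots>\bar\lambda_m>0$ with $\sum_i\bar\lambda_i^2\le10^{-5}$. For all small $\gamma>0$, there is a step graphon $W_\gamma$ whose $k$ lowest eigenvalues are $-(\bar\lambda_i+\gamma)$ and $-\bar\lambda_i$. There are also two set backbones on the corresponding Eig-PE, a Lipschitz $f_{\rm Lip}$ and a smooth $f_{\rm sm}$. Both are independent of $\gamma$, invariant to eigenvector signs, and have $L_\theta\le5$. They satisfy the following.

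(a) Suppose $\gamma=\gamma_n\to0$ and $\gamma_n/(\sqrt{\log n/n}+1/d_n)\to\infty$, and sample $G$ from $W_\gamma$. For large $n$, each of the bounds
$$
|f_{\rm Lip}(G)-f_{\rm Lip}(W_\gamma)|\ge c\Big(\frac\kappa{\sqrt d}+\frac\kappa{\gamma d}+\frac{\sqrt k}{\gamma\sqrt n}\Big),\qquad
|f_{\rm sm}(G)-f_{\rm sm}(W_\gamma)|\ge c\Big(\frac\kappa{\gamma d}+\frac1{\gamma\sqrt n}\Big)
$$
holds with probability at least $c$.

(b) There are graphons $W'$ with $\|T_{W_\gamma}-T_{W'}\|>0$ arbitrarily small and
$$
|f_{\rm Lip}(W_\gamma)-f_{\rm Lip}(W')|\ge c\,\frac{\sqrt k}{\gamma}\,\|T_{W_\gamma}-T_{W'}\|.
$$

The proof identifies the source of the term $\kappa/(\gamma d)$. Unequal expected degrees make the noise variance unequal, and this rotates eigenvectors with nearby eigenvalues in a fixed direction. Enlarging the graph at fixed degree does not reduce this rotation.

## 5 Conclusion

We gave a transfer decomposition that separates graph size, graph density and domain mismatch. Edge noise is amplified by the eigengap only at second order, and smooth backbones cancel its first-order effect. For data curation, this means that adding nodes and adding edges reduce different parts of the error.

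**Limitations.** Theorem 4.4 concerns pooled outputs of a fixed model, and Proj-PE readouts must be bounded. The scale $d$ is assumed known. Our gap condition contains $\sqrt{\log n}$, which the condition of Zhu et al. avoids for Lipschitz graphons at fixed confidence. The lower bounds are asymptotic, hold at constant confidence, and concern Eig-PE. For smooth backbones they leave a factor $\sqrt k$ open in the node-sampling term. We report no experiments.

## References

- Abbe, Fan, Wang, Zhong (2020). Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.*
- Agterberg (2023). Statistical inference for linear functions of eigenvectors with small eigengaps. arXiv:2308.02480.
- Benaych-Georges, Bordenave, Knowles (2019). Largest eigenvalues of sparse inhomogeneous Erdős–Rényi graphs. *Ann. Probab.*
- Bhattacharjee, Dexter, Drineas, Musco, Ray (2021). Sublinear time eigenvalue approximation via random sampling. arXiv:2109.07647.
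- Eldridge, Belkin, Wang (2018). Unperturbed: spectral analysis beyond Davis–Kahan. *ALT.*
- Feige, Ofek (2005). Spectral techniques applied to sparse random graphs. *Random Struct. Algorithms.*
- Keriven, Bietti, Vaiter (2020). Convergence and stability of graph convolutional networks on large random graphs. *NeurIPS.*
- Keriven, Vaiter (2023). What functions can graph neural networks compute on random graphs? The role of positional encoding. *NeurIPS.*
- Keriven, Viegas (2026). A theory of inductive node-level generalization from a single large graph. arXiv:2611.30937.
- Klopp, Verzelen (2019). Optimal graphon estimation in cut distance. *Probab. Theory Relat. Fields.*
- Le, Levina, Vershynin (2017). Concentration and regularization of random graphs. *Random Struct. Algorithms.*
- Maskey, Levie, Kutyniok (2023). Transferability of graph neural networks: an extended graphon approach. *Appl. Comput. Harmon. Anal.*
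- Oliveira (2010). Sums of random Hermitian matrices and an inequality by Rudelson. arXiv:1004.3821.
- O'Rourke, Vu, Wang (2018). Random perturbation of low rank matrices: improving classical bounds. *Linear Algebra Appl.*
- Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*
- Ruiz, Chamon, Ribeiro (2020). Graphon neural networks and the transferability of graph neural networks. *NeurIPS.*
- Swartworth, Woodruff (2024). Tight sampling bounds for eigenvalue approximation. arXiv:2411.03227.
- Tang, Cape (2025). Eigenvector fluctuations and limit results for random graphs with infinite rank kernels. arXiv:2501.15725.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Zhu, Chen, Wang, He, Li, Akella, Wang (2026). When do graph foundation models transfer? A data-centric theory. *ICML*; arXiv:2605.29828.

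## Appendix A. Formal Arguments for Sampling and Edge Noise

### A.1 Cited Inequalities and Conventions

**(I1)** (Pinelis, 1994.) For independent centered Hilbert-valued $X_i$ with $|X_i|\le b$, and $q\ge2$,
$$\Big\|\sum_i X_i\Big\|_{L^q}\le C\Big(\sqrt{q\textstyle\sum_i\mathbb E|X_i|^2}+qb\Big).$$
For $n$ independent centered real variables, the Marcinkiewicz–Zygmund inequality gives $\|\sum_i X_i\|_{L^q}\le C\sqrt{qn}\max_i\|X_i\|_{L^q}$.

**(I2)** (Tropp, 2012.) For independent centered symmetric $K\times K$ matrices with $\|X_i\|\le b$ and $\|\sum_i\mathbb EX_i^2\|\le v$,
$$\mathbb P\Big(\Big\|\sum_i X_i\Big\|\ge t\Big)\le2Ke^{-t^2/(2v+2bt/3)}.$$

**(I3)** (Oliveira, 2010, Lemma 1, rescaled.) Let $Y_i$ be i.i.d. in a separable Hilbert space, with $|Y_i|^2\le b$ and $\|\mathbb EY_1\otimes Y_1\|\le a$. For $0<t\le a$,
$$
\mathbb P\Big(\Big\|\frac1n\sum_{i\le n}Y_i\otimes Y_i-\mathbb EY_1\otimes Y_1\Big\|\ge t\Big)\le4n^2e^{-nt^2/(24ab)}.
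$$
By positivity, the resulting upper bound on $\|\frac1n\sum_i Y_i\otimes Y_i\|$ also holds with fewer than $n$ summands.

**(I4)** (Le et al., 2017.) Let $A$ have independent edges with probabilities at most $d/n$, and let $s\ge1$. The following holds with probability at least $1-n^{-s}$. If $A'$ is obtained by reducing edge weights at any set of at most $10n/d$ nodes, and has maximum degree $d'$, then $\|A'-\mathbb EA\|\le Cs^{3/2}(\sqrt d+\sqrt{d'})$.

For the lower end of the spectrum, we negate the kernel and all graph operators and reflect the filters. The estimates below are unaffected, so we write the proofs for the upper end. Assumption 4.1 makes $n$, $d$ and $\lambda^2d$ as large as needed, and gives $\sigma\le\lambda$.

Cauchy–Schwarz gives $\|Tf\|_\infty\le\|f\|_2$. We define eigenfunctions pointwise through the eigenvalue equation. Then
$$
\|f\|_\infty\le\|T^{-1}f\|_2,\qquad\|f\|_*\le2\|f\|_2\qquad(f\in\operatorname{ran}\Pi). \tag{2}
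$$
For a Lipschitz function $b$, writing $b(x)=b(0)+x\tilde b(x)$ gives
$$
\|b(T)f\|_\infty\le|b(0)|\|f\|_\infty+\mathrm{Lip}(b)\|f\|_2 . \tag{3}
$$
The same holds for $P$, since $\|Px\|_\infty\le\|x\|_n$. In particular, the symmetric matrix $b(P)$ has absolute row and column sums at most $|b(0)|+\mathrm{Lip}(b)$.

Throughout, $p=2\log(2/\delta)\ge2$.

### A.2 Node Sampling

**Lemma A.1.** For bounded $f$,
$$
\Big\|\frac1n\sum_if(u_i)-\int f\Big\|_{L^p}\le C\omega\|f\|_*,\qquad
\big\|\|Sf\|_*\big\|_{L^{2p}}\le C\|f\|_*,\qquad
\big\|\|(PS-ST)f\|_n\big\|_{L^p}\le C\omega\|f\|_* .
$$
The first bound also holds for vector-valued $f$.

*Proof.* The first bound is (I1). Applying (I1) to $|f|^2$ bounds the $L^p$ norm of $\|Sf\|_n^2$ by $\|f\|_2^2+C(\omega\|f\|_\infty\|f\|_2+\omega^2\|f\|_\infty^2)$. This gives the second bound.

Up to an error of $2\|f\|_\infty/n$, coordinate $i$ of $(PS-ST)f$ equals
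$$\frac1n\sum_{j\ne i}\big[W(u_i,u_j)f(u_j)-Tf(u_i)\big].$$
Apply (I1) given $u_i$, then Minkowski's inequality in $L^{p/2}$. ∎

### A.3 Edge Noise

Let $N_0=A/d-P$ be the noise before pruning. Given $u$, its entries above the diagonal are independent and centered. They are bounded by $1/d$ and have variance at most $1/(nd)$.

Let $D_i$ be the degrees of $A$, and put $Z=\sum_iD_i\mathbf 1\{D_i>2d\}$. Pruning deletes at most $Z$ edges, so it changes at most $2Z$ rows. In the weighted model, $N=N_0=0$ and $Z=0$.

**Lemma A.2.** Given $u$, for every fixed $x$ and $2\le q\le C\log n$,
$$
\big\|\|N_0x\|_{10,n}\big\|_{L^q}\le Cd^{-1/2}\|x\|_* . \tag{4}
$$
Moreover, with probability at least $1-2n^{-\nu-2}$,
$$
Z\le Cn/d^4,\qquad\|N\|\le C/\sqrt d. \tag{5}
$$

*Proof.* Normalize $\|x\|_*=1$, and let $N_0^+$ be either triangular part of $N_0$. The variables $X_i=\sqrt d\,(N_0^+x)_i$ are independent. By (I1), $\|X_i\|_{L^s}\le Cs$ for all $s\ge2$. Hence
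$$
\Big\|\frac1n\sum_i|X_i|^{10}\Big\|_{L^q}\le C+C\sqrt{q/n}\;q^{10}\le C.
$$
Adding the two triangular parts proves (4).

If $D_i>2d$, then $(N_0\mathbf 1)_i>1$ and $D_i\le2d(N_0\mathbf 1)_i^{10}$. Thus $Z\le2nd\|N_0\mathbf 1\|_{10,n}^{10}$. Markov's inequality with $q=(\nu+2)\log n$ gives the bound on $Z$. On that event at most $Z/(2d)\le10n/d$ nodes are pruned, so (I4) bounds $\|N\|$. ∎

Let $\mathcal E$ be the event on which (5) and the conclusion of Lemma 4.2 hold. The proof of Lemma 4.2 does not use the rest of this subsection. Define
$$[\![X]\!]=\big(\mathbb E[\mathbf 1_{\mathcal E}|X|^p]\big)^{1/p},$$
with $|X|=\|X\|_n$ for node signals. Since $\mathbb P(\mathcal E^c)\le\delta/2$ and $e^{-p}\le\delta/2$,
$$
|X|\le e[\![X]\!]\quad\text{with probability at least }1-\delta. \tag{6}
$$

**Definition A.3.** A random vector $y$ is a *fluctuation of size $a$* if
$$
[\![\|y\|_{4,n}^2]\!]^{1/2}\le\frac a{\sqrt d},\qquad
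\Big[\!\!\Big[\frac1n\sum_iw_iy_i\Big]\!\!\Big]\le a\Big(\frac\omega{\sqrt d}+\frac1{d^2}\Big). \tag{7}
$$
The second bound must hold for all real or complex Euclidean vectors $w_i$ that depend only on $u$ and satisfy $|w_i|\le1$.

Sizes are subadditive. Suppose a matrix $B$ depends only on $u$ and has absolute row and column sums at most $b$. Then $By$ has size $ba$. Indeed, $B$ has norm at most $b$ on $\ell^4$, and $|\sum_iB_{ij}w_i|\le b$.

**Lemma A.4.** If $x$ depends only on $u$, then $Nx$ is a fluctuation of size $C\|\|x\|_*\|_{L^{2p}}$. In particular, $NSf$ has size $C\|f\|_*$, and
$$
[\![\Delta NSf]\!]\le C(\lambda\omega+1/d)\|f\|_* . \tag{8}
$$

*Proof.* Condition on $u$, and note that $\|x\|_\infty\le\min\{\sqrt d,1/\omega\}\|x\|_*$. Every coordinate of $Nx$ is at most $3\|x\|_\infty$ in modulus. Therefore
$$\|Nx\|_{4,n}\le\|N_0x\|_{4,n}+3\|x\|_\infty(2Z/n)^{1/4}.$$
With (4) and (5), this gives the first part of (7).

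Next,
$$\frac1n\sum_iw_i(N_0x)_i=\frac1n\sum_{a<b}(N_0)_{ab}(w_ax_b+w_bx_a).$$
The total variance is at most $2\|x\|_n^2/(nd)$, and each term is at most $2\|x\|_\infty/(nd)$. By (I1), the $L^p$ norm is at most $C\omega d^{-1/2}\|x\|_*$. On $\mathcal E$, pruning changes the sum by at most $2Z\|x\|_\infty/(nd)\le Cd^{-2}\|x\|_*$. Integrating over $u$ completes (7).

Finally, apply (7) with $w_j=nP_{ij}$ to each coordinate of $PNSf$, and apply (5) to $N^2Sf$. Since $d^{-1/2}\le\lambda$, this gives (8). ∎

## Appendix B. Main Proofs

### B.1 Proof of Lemma 4.2

**Lemma B.1.** Let $0<s\le1$, and let $t>0$ be at distance at least $s$ from the spectrum of $T$. Except with probability $Cn^3e^{-cns^2}$, the operators $P$ and $T$ have equally many eigenvalues above $t$. Here $C,c>0$ are universal.

*Proof.* Put $\tau=s/20$. We may assume $n\tau^2\ge2$. Let $\Lambda=\operatorname{diag}(\xi_l)$ list the eigenvalues of $T$ with $|\xi_l|>\tau$, and let $\psi(x)$ be the vector of their eigenfunctions. Bessel's inequality gives $|\Lambda\psi(x)|\le1$.

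The kernel $W_0(x,y)=W(x,y)-\psi(x)^\top\Lambda\psi(y)$ then satisfies
$$
|W_0|\le2/\tau,\qquad\|W_0(x,\cdot)\|_2\le1,\qquad\|T_{W_0}\|\le\tau .
$$
Let $\Psi$ have rows $\psi(u_a)^\top/\sqrt n$.

**Step 1: small eigenvalues stay small.** Let $M_{ab}=W_0(u_a,u_b)/n$ for $a\ne b$, with zero diagonal. Fix $R\subset[n]$.

Apply (I3) to $Y_b=W_0(\cdot,u_b)$, $b\notin R$. It shows that the Gram matrix $\Gamma=(\langle Y_b,Y_{b'}\rangle/n)$ has norm at most $2\tau^2$.

Given $(u_b)_{b\notin R}$, the rows $X_a=(W_0(u_a,u_b)/\sqrt n)_{b\notin R}$, $a\in R$, are i.i.d. with second moment $\Gamma$. Applying (I3) to the truncated rows gives
$$\Big\|\frac1n\sum_{a\in R}X_aX_a^\top\mathbf 1\{|X_a|^2\le2\}\Big\|\le4\tau^2.$$
Chernoff's bound, conditional on $u_a$, gives $\mathbb P(|X_a|^2>2)\le e^{-n\tau^2/12}$. Thus $\|M_{R,R^c}\|\le2\tau$, except with probability $Cn^2e^{-cns^2}$.

Label the nodes by distinct nonzero vectors of $\mathbb F_2^b$, where $2^b\le2n$. For $z\in\mathbb F_2^b$, let $R_z$ contain the nodes whose label has inner product $1$ with $z$. Each ordered pair of distinct nodes lies in $R_z\times R_z^c$ for exactly a quarter of all $z$. So $M$ is four times the average of these blocks, and a union bound gives $\|M\|\le8\tau$. Including the diagonal,
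$$
\|P-\Psi\Lambda\Psi^\top\|\le8\tau+2/(n\tau)<s/2 .
$$

**Step 2: count the large eigenvalues.** Since $0$ is in the spectrum of $T$, we have $t\ge s$. Let $t'=t\pm s/2$, and let $n_+$ count positive eigenvalues. The two Schur complements of
$$\begin{pmatrix}-t'I&\Psi\\ \Psi^\top&-\Lambda^{-1}\end{pmatrix}$$
give
$$
n_+(\Psi\Lambda\Psi^\top-t'I)=n_+(\Psi^\top\Psi-t'\Lambda^{-1})-n_+(-\Lambda).
$$
With $I$ in place of $\Psi^\top\Psi$, the right side is the number of eigenvalues of $T$ above $t'$, equivalently above $t$.

Put $D=|I-t'\Lambda^{-1}|^{-1/2}$. The matrix $D(I-t'\Lambda^{-1})D$ is diagonal with entries $\pm1$. Hence this replacement does not change the count if $\|D(\Psi^\top\Psi-I)D\|\le1/2$.

Both $|\xi_l|$ and $|\xi_l-t'|$ are at least $\tau$, and one of them is at least $t'/2$. Therefore
$$
|D\psi(x)|^2\le\max_l\frac1{|\xi_l||\xi_l-t'|}\le\frac2{t'\tau},\qquad\|D\|^2\le1+\frac{2t'}s\le\frac{4t'}s .
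$$
By (I3), the required bound fails with probability at most $4n^2e^{-cns^2}$. Step 1 and Weyl's inequality finish the proof. ∎

*Proof of Lemma 4.2.* Let $\tilde\lambda_j$ be the decreasing eigenvalues of $P$. Apply Lemma B.1 with $s=\gamma/16$ at the points $\lambda_j-s$ and $\lambda_{j+1}+s$. There are at most $2k\le n$ such points. We obtain
$$\tilde\lambda_j\ge\lambda_j-\gamma/16,\qquad\tilde\lambda_{j+1}\le\lambda_{j+1}+\gamma/16.$$
This settles the weighted model.

For random edges, condition on $u$ and put $\tau=\lambda/4$. Let the $K$ columns of $U$ be Euclidean-orthonormal eigenvectors for all eigenvalues of $P$ above $\tau$. The rows satisfy $|U_a|^2\le(P^2)_{aa}/\tau^2\le1/(n\tau^2)$, so $K\le\tau^{-2}\le d$.

Write
$$U^\top N_0U=\sum_{a<b}(N_0)_{ab}(U_aU_b^\top+U_bU_a^\top).$$
Each term has norm at most $2/n$. Using $(B+B^\top)^2\preceq2(BB^\top+B^\top B)$, the variance parameter is at most $2K/(nd)\le2/n$. Pruning changes the sum by at most $2Z/n$. By (I2) and (5), except with probability $3n^{-\nu-2}$,
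$$
\|U^\top NU\|+\frac{\|N\|^2}\tau\le C\Big(\sqrt{\frac{\log n}n}+\frac1{\lambda d}\Big)\le\frac\gamma{16},\qquad\|N\|\le\tau .
$$

Restricting $\Delta$ to the range of $U$ gives $\mu_j\ge\tilde\lambda_j-\gamma/16$. For the upper bound, take $x=Uy+z$ with $U^\top z=0$. The cross term satisfies $2z^\top NUy\le\|N\|^2|y|^2/\tau+\tau|z|^2$. Hence
$$
x^\top\Delta x\le y^\top\Big(U^\top PU+\frac\gamma{16}I\Big)y+3\tau|z|^2 .
$$
The min–max principle gives $\mu_{j+1}\le\max\{\tilde\lambda_{j+1}+\gamma/16,\,3\lambda/4\}$. ∎

### B.2 Proof of Proposition 4.3

For $f\in\operatorname{ran}\Pi$, define $Jf=Sf+NST^{-1}f$. By (6), it suffices to prove
$$
[\![t_G-Jt_W]\!]\le C\varepsilon^{\rm sm}. \tag{9}
$$

**Step 1: the residual is of second order.** The terms $NSf$ cancel in
$$(\Delta J-JT)f=(PS-ST)f+\Delta NST^{-1}f.$$
Lemma A.1, (2) and (8) therefore give
$$
[\![(\Delta J-JT)f]\!]\le C\big(\omega\|f\|_2+\|T^{-1}f\|_2/d\big). \tag{10}
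$$

**Step 2: Eig-PE.** Put $x_j=J\varphi_j$ and $\zeta_j=\omega+1/(\lambda_jd)$. By (10), $[\![(\Delta-\lambda_j)x_j]\!]\le C\zeta_j$. On $\mathcal E$, Lemma 4.2 gives $|\mu_l-\lambda_j|\ge\gamma/4$ for all $l\ne j$. So the component $x_j^\perp$ orthogonal to $v_j$ satisfies $[\![x_j^\perp]\!]\le C\zeta_j/\gamma$.

For the normalization, write
$$
\|x_j\|_n^2-1=(\|S\varphi_j\|_n^2-1)+\frac2{\lambda_j}\langle S\varphi_j,NS\varphi_j\rangle_n+\frac{\|NS\varphi_j\|_n^2}{\lambda_j^2}.
$$
Recall that $|\varphi_j|\le1/\lambda_j$. Bound the first term by Lemma A.1 applied to $\varphi_j^2$. Bound the other two by (7), with $w=\lambda_jS\varphi_j$. This gives
$$
[\![\|x_j\|_n^2-1]\!]\le C\zeta_j/\lambda_j . \tag{11}
$$

Choose the sign of $v_j$ so that $\langle v_j,x_j\rangle_n\ge0$. Then
$$\|v_j-x_j\|_n\le2\|x_j^\perp\|_n+\big|\|x_j\|_n^2-1\big|,$$
so $[\![v_j-x_j]\!]\le C\zeta_j/\gamma$. Summing squares over $j$, by Minkowski's inequality in $L^{p/2}$, proves (9).

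**Step 3: Proj-PE.** Treat one channel $r$. Put $f=r-\Pi r$ and $\zeta=\omega+1/(\lambda d)$. Then $\|f\|_*\le3\|r\|_*$, and
$$
\hat\Pi Sr-J\Pi r=\hat\Pi Sf-(I-\hat\Pi)J\Pi r-\hat\Pi NST^{-1}\Pi r. \tag{12}
$$

On $\mathcal E$, we have $\|\hat\Pi x\|_n\le2\|\Delta x\|_n/\lambda$. By (8) and Lemma A.1, every bounded $f'$ satisfies
$$
[\![\hat\Pi NSf']\!]+[\![\hat\Pi(\Delta S-ST)f']\!]\le C\zeta\|f'\|_* . \tag{13}
$$
So the last term of (12) contributes at most $C\zeta\|r\|_*/\lambda$.

The spectrum of $T$ on $\ker\Pi$ lies below $b=\lambda-\gamma/2\ge\lambda/2$. For $s>0$, the function $x\mapsto(e^{sx}-1)/x$ is positive and increasing. As in (3), this gives $\|e^{sT}f\|_\infty\le\|f\|_\infty+e^{sb}\|f\|_2/b$. Hence $\|e^{sT}f\|_*\le3e^{sb}\|f\|_*$.

On $\mathcal E$, we have $\mu_k\ge\lambda-\gamma/8$ and $\mu_{k+1}\le\lambda-\gamma/4$. Thus $e^{-s\Delta}\hat\Pi Se^{sT}f$ and $e^{s\Delta}(I-\hat\Pi)Je^{-sT}\Pi r$ tend to zero as $s\to\infty$. Integrating their derivatives gives
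$$
\hat\Pi Sf=\int_0^\infty e^{-s\Delta}\hat\Pi(\Delta S-ST)e^{sT}f\,ds,
$$
$$
(I-\hat\Pi)J\Pi r=-\int_0^\infty e^{s\Delta}(I-\hat\Pi)(\Delta J-JT)e^{-sT}\Pi r\,ds .
$$
By (13) and (10), both integrands have $[\![\cdot]\!]$-norm at most $C\zeta e^{-s\gamma/4}\|r\|_*$. So (12) has norm at most $C\zeta\|r\|_*/\gamma$. Summing squares over channels proves (9). ∎

### B.3 Proof of Theorem 4.4

We always have $\|\Delta\|\le2$. Extend each filter to a compactly supported function of the same regularity, and write $h(x)=\int e^{itx}\hat h(t)\,dt$. By Plancherel and Cauchy–Schwarz, $\int(1+|t|)|\hat h|<\infty$. In the smooth case, $\int(1+|t|)^3|\hat h|<\infty$.

Below, $C_\theta$ depends only on the backbone and $\nu$. By (2), (3) and induction, every graphon feature channel $z$ satisfies $\|z\|_*\le C_\theta$. We use Duhamel's identity
$$
e^{itB}X-Xe^{itB'}=i\int_0^te^{i(t-s)B}(BX-XB')e^{isB'}ds. \tag{14}
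$$
By (6), it suffices for part (a) to bound the output error in $[\![\cdot]\!]$.

**Step 1: Lipschitz set backbones.** Put $y=NST^{-1}t_W$. Since $\|T^{-1}t_W\|_2\le\kappa$, Lemma A.4 gives $[\![\|y\|_n^2]\!]\le C\kappa^2/d$. With (9), we get $[\![t_G-St_W]\!]\le C\varepsilon^{\rm Lip}$.

Also $\|t_W\|_*\le2\|t_W\|_2\le2C_{\rm PE}$. Lemma A.1, applied to $g\circ t_W-g(0)$, gives
$$
\Big[\!\!\Big[\frac1n\sum_ig(t_W(u_i))-\int g\circ t_W\Big]\!\!\Big]\le C\,\mathrm{Lip}(g)\,C_{\rm PE}\,\omega. \tag{15}
$$
The triangle inequality proves (a) in this case.

**Step 2: Lipschitz message passing.** We claim that every bounded $z$ satisfies
$$
[\![(h(\Delta)S-Sh(T))z]\!]\le C_\theta\,\sigma\|z\|_*. \tag{16}
$$
Split $h=h_1+h_2$, where $h_1$ contains the frequencies $|t|\le1/\sigma$.

For $|s|\le1/\sigma$, inequality (3) gives $\|e^{isT}z\|_*\le2\|z\|_*$. Lemma A.1 and (5) give $[\![(\Delta S-ST)f]\!]\le C\sigma\|f\|_*$. So (14) proves (16) for $h_1$.

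For the other part, $\|h_2\|_\infty\le C_\theta\sigma$ and $\mathrm{Lip}(h_2)\le C_\theta$. By (3), $\|h_2(T)z\|_*\le C_\theta\sigma\|z\|_*$. Lemma A.1 now bounds $h_2(\Delta)Sz$ and $Sh_2(T)z$ separately, which proves (16).

Let $E_\ell$ be the largest value of $[\![\hat z-Sz]\!]$ over corresponding graph and graphon channels $\hat z,z$ in layer $\ell$. By (16), $E_\ell\le C_\theta(E_{\ell-1}+\sigma)$. Since $E_0+\sigma\le C\varepsilon^{\rm Lip}$, we get $E_L\le C_\theta\varepsilon^{\rm Lip}$. Pooling is handled as in Step 1.

**Step 3: smooth set backbones.** By (9), we may replace $t_G$ by $St_W+y$. Expand $g$ around $St_W$. The constant term is controlled by (15). The quadratic remainder contributes at most $C\,\mathrm{Lip}(\nabla g)\kappa^2/d$, and $\kappa^2/d\le2\varepsilon^{\rm sm}$ by (1).

For the linear term, write $t_W=\sum_{j\le k}c_j\varphi_j$ with vectors $c_j$. Then $y=\sum_jc_jNS\varphi_j/\lambda_j$, and
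$$\sum_j|c_j|/\lambda_j\le\sqrt k\,\kappa\le\kappa/\lambda.$$
Apply (7) to each $NS\varphi_j$, with weights proportional to $\nabla g(t_W(u_i))c_j$. The linear term is at most
$$
C\,\mathrm{Lip}(g)\,\frac\kappa\lambda\Big(\frac\omega{\sqrt d}+\frac1{d^2}\Big)\le C\,\mathrm{Lip}(g)\,\varepsilon^{\rm sm}.
$$

**Step 4: smooth message passing.** We show that every graph channel has the form
$$
\hat z=Sz+y+R,\qquad y\text{ a fluctuation of size }C_\theta/\lambda,\qquad[\![R]\!]\le C_\theta\,\varepsilon^{\rm sm}. \tag{17}
$$
This holds at the input by (9), and linear mixing preserves it. Note that $\omega+1/(\lambda^2d)\le\varepsilon^{\rm sm}$.

For a filter $h$, put
$$
y'=i\int\hat h(t)\int_0^te^{i(t-s)P}Ne^{isP}Sz\,ds\,dt .
$$
By (3) and Lemma A.4, the inner integrand is a fluctuation of size $C(1+|t|)^2\|z\|_*$. Hence $y'+h(P)y$ is a fluctuation of size $C_\theta/\lambda$.

Subtracting $Sh(T)z+y'+h(P)y$ from $h(\Delta)\hat z$ leaves
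$$
(h(P)S-Sh(T))z+\big[(h(\Delta)-h(P))Sz-y'\big]+(h(\Delta)-h(P))y+h(\Delta)R .
$$
We bound the four terms in turn.

- The first has $[\![\cdot]\!]$-norm at most $C_\theta\omega$, by (14), (3) and Lemma A.1.
- The second has norm at most $C_\theta\|N\|^2\|Sz\|_n$, by two applications of (14). It contributes $C_\theta/d$.
- The third has norm at most $C_\theta\|N\|\|y\|_n$. It contributes $C_\theta/(\lambda d)$.
- The fourth contributes $C_\theta\varepsilon^{\rm sm}$.

So filters preserve (17).

For the activation, write $\rho(\hat z)=S\rho(z)+\rho'(Sz)y+R'$. Coordinatewise,
$$|R'|\le\mathrm{Lip}(\rho)|R|+\mathrm{Lip}(\rho')y^2.$$
The vector $\rho'(Sz)y$ is a fluctuation of size $C_\theta/\lambda$. Also $[\![y^2]\!]=[\![\|y\|_{4,n}^2]\!]\le C_\theta/(\lambda^2d)$. So (17) holds in every layer.

Finally, expand $g$ around the sampled last layer. Lemma A.1 bounds the constant term, and (7) bounds the linear and quadratic terms. This completes part (a).

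**Step 5: the domain term.** This step follows Zhu et al. Relabeling by $\pi$ does not change $f_\theta(W^{(1)})$.

If $\varepsilon_{\rm gra}\le\gamma/4$, the Weyl and Davis–Kahan inequalities bound the $L^2$ distance between the two graphon PEs by $CC_{\rm PE}\varepsilon_{\rm gra}$. Otherwise the same bound is trivial, because both PEs have norm at most $\gamma C_{\rm PE}$.

By (14), corresponding filters differ by at most $C_\theta\varepsilon_{\rm gra}$ in operator norm. The recursion of Step 2 then gives
$$\|f_\theta(W^{(1)})-f_\theta(W^{(2)})\|\le CL_\theta C_{\rm PE}\,\varepsilon_{\rm gra}.$$
Adding part (a) for each graph proves part (b). ∎

### B.4 Proof of Theorem 4.5

Below, $c$ is universal. Constants in $O_{\mathbb P}$ and $o_{\mathbb P}$ may depend on the fixed numbers $\bar\lambda_i$.

**Step 1: construction.** Realize on $[0,1]$ independent step functions $I\in\{0,\dots,m\}$ and uniform signs $\chi,w_1,\dots,w_m$. Take $p_i:=\mathbb P(I=i)=10^4\bar\lambda_i^2$ for $i\ge1$, so that $p_0\ge0.9$. With $\beta=\pi/6$, put
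$$
e_1=\cos\beta+\chi\sin\beta,\qquad e_2=-\sin\beta+\chi\cos\beta .
$$
For $j=2i-2+s$ with $s\in\{1,2\}$, define the orthonormal functions
$$
a_j=\frac{w_ie_s\mathbf 1\{I=i\}}{\sqrt{p_i}},\qquad b_j=\frac{w_ie_s\mathbf 1\{I=0\}}{\sqrt{p_0}}.
$$
Let $\lambda_{2i-1}=\bar\lambda_i+\gamma$ and $\lambda_{2i}=\bar\lambda_i$. Set
$$
W_\gamma=\tfrac12(1+\chi/5)\otimes(1+\chi/5)-\sum_{j\le k}\lambda_j(a_j\otimes b_j+b_j\otimes a_j).
$$

At any point, at most two terms of the sum are nonzero. For $\gamma\le\bar\lambda_m$, each is below $0.05$ in modulus. Hence $0.2\le W_\gamma\le0.85$.

The positive eigenvalues of $-T$ are exactly the $\lambda_j$, with eigenfunctions $\varphi_j=(a_j+b_j)/\sqrt2$. These do not depend on $\gamma$, and $|\varphi_j|>1/4$ on the support of $\varphi_j$.

Let $j'$ be the other index in the pair containing $j$. The degree function is $D(x):=\int W_\gamma(x,y)\,dy=(1+\chi(x)/5)/2$. Since $e_1e_2=\chi/2$,
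$$
\varphi_j\varphi_{j'}=\frac\chi4\Big(\frac{\mathbf 1\{I=i\}}{p_i}+\frac{\mathbf 1\{I=0\}}{p_0}\Big),\qquad\int D\varphi_j\varphi_{j'}=\frac1{20}. \tag{18}
$$
From now on we use the sign convention of Appendix A.

**Step 2: the rotation within a pair.** Put $\zeta=n^{-1/2}+1/d$, so that $\zeta\ll\zeta/\gamma\to0$. Let $x_j=J\varphi_j$ and $R_j=(\Delta-\lambda_j)x_j$. Then $\|R_j\|_n=O_{\mathbb P}(\zeta)$ by (10), and
$$
\langle R_j,v_l\rangle_n=(\mu_l-\lambda_j)\langle x_j,v_l\rangle_n .
$$

By (9), both $v_j$ and $x_j$ are within $o_{\mathbb P}(1)$ of $S\varphi_j$. Taking $l=j$ gives $\mu_j=\lambda_j+O_{\mathbb P}(\zeta)$. Taking $l=j'$ gives
$$
\alpha_j:=\langle x_j,v_{j'}\rangle_n=\frac{\langle R_j,S\varphi_{j'}\rangle_n}{\lambda_{j'}-\lambda_j}+o_{\mathbb P}(\zeta/\gamma).
$$

By Lemma 4.2, all other $\mu_l$ stay a fixed distance from $\lambda_j$. The corresponding components of $x_j$ therefore have total norm $O_{\mathbb P}(\zeta)$. With (11), this gives $\langle x_j,v_j\rangle_n=1+o_{\mathbb P}(\zeta/\gamma)$.

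Pruning is negligible here. The vector $(N-N_0)S\varphi_j$ is supported on at most $2Z$ rows, so Hölder's inequality, (4), (5) and (7) bound its norm by $O_{\mathbb P}(d^{-3/2})$. With $Y_j=N_0S\varphi_j/\lambda_j$, we conclude that
$$
v_j-S\varphi_j=Y_j-\alpha_jS\varphi_{j'}+o_{\mathbb P}(\zeta/\gamma)\quad\text{in }\|\cdot\|_n . \tag{19}
$$

**Step 3: the angle.** By (7), the term of $R_j$ containing $PN$ is $o_{\mathbb P}(\zeta)$. Hence
$$
\langle R_j,S\varphi_{j'}\rangle_n=\langle(P-\lambda_j)S\varphi_j,S\varphi_{j'}\rangle_n+\lambda_j^{-1}\langle N_0S\varphi_j,N_0S\varphi_{j'}\rangle_n+o_{\mathbb P}(\zeta).
$$

The U-statistic $\langle PS\varphi_j,S\varphi_{j'}\rangle_n$ has Hoeffding projection $(\lambda_j+\lambda_{j'})\langle S\varphi_j,S\varphi_{j'}\rangle_n$ and remainder $O_{\mathbb P}(1/n)$.

Given $u$, we have
$$\operatorname{Var}(N_0)_{ab}=\frac{W_\gamma(u_a,u_b)\,\big(1-dW_\gamma(u_a,u_b)/n\big)}{nd}.$$
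By (18), the conditional mean of $\langle N_0S\varphi_j,N_0S\varphi_{j'}\rangle_n$ is thus $1/(20d)+o_{\mathbb P}(\zeta)$.

Its conditional variance is $O(1/(nd^2))$. To see this, expand it into products of two distinct adjacent edge variables and centered squares of single edge variables. These terms are mutually orthogonal. There are $O(n^3)$ products, each of variance $O(n^{-4}d^{-2})$, and $O(n^2)$ squares, each of variance $O(n^{-3}d^{-3})$.

Altogether,
$$
\alpha_j=\frac{X_j+B_j}{\lambda_{j'}-\lambda_j}+o_{\mathbb P}(\zeta/\gamma),\qquad X_j=\lambda_{j'}\langle S\varphi_j,S\varphi_{j'}\rangle_n,\qquad B_j=\frac1{20\lambda_jd}. \tag{20}
$$

By (18), the vector $X$ is an average of bounded, symmetric, i.i.d. vectors. Its coordinates have nonnegative covariances, and $\mathbb EX_j^2\ge\bar\lambda_i^2/(16p_in)\ge c/n$. Also $\mathbb E|X|^4\le(3+o(1))(\mathbb E|X|^2)^2$.

The Paley–Zygmund inequality and symmetry show that, with probability at least $c$, both $|X|\ge c\sqrt{k/n}$ and $X^\top B\ge0$. On that event,
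$$
|X+B|\ge c\big(\sqrt{k/n}+\kappa/d\big). \tag{21}
$$

**Step 4: the Lipschitz backbone.** Let $\mathcal T\subset\mathbb R^k$ be the finite set of values of $t_W$, closed under coordinate sign changes. Define $f_{\rm Lip}$ by $g(z)=\operatorname{dist}(z,\mathcal T)$ and $\rho_{\rm out}=\mathrm{id}$. Then $f_{\rm Lip}(W_\gamma)=0$.

Let $s_0$ be half the minimum spacing of $\mathcal T$. For $z\in\mathcal T$ and any $z'$, we have $g(z+z')\ge|z'|-|z'|^2/s_0$. Put $Y=(Y_j)_j$ and $V=(\alpha_jS\varphi_{j'})_j$. By (19),
$$
f_{\rm Lip}(G)\ge\|Y-V\|_{1,n}-o_{\mathbb P}(d^{-1/2}+\zeta/\gamma).
$$

On each of the finitely many blocks of $W_\gamma$, the rows of $V$ are constant, while the rows of $Y$ have average $O_{\mathbb P}((nd)^{-1/2})$. Jensen's inequality gives $\|Y-V\|_{1,n}\ge\|V\|_{1,n}-O_{\mathbb P}(\zeta)$. Combining this with $\|Y-V\|_{1,n}\ge\|Y\|_{1,n}-\|V\|_{1,n}$ yields
$$
f_{\rm Lip}(G)\ge\tfrac13\big(\|Y\|_{1,n}+\|V\|_{1,n}\big)-o_{\mathbb P}(d^{-1/2}+\zeta/\gamma). \tag{22}
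$$

The nodes with $I=0$ give $\|V\|_{1,n}\ge|\alpha|/8$ with probability tending to one. So (20)–(22) show that, with probability at least $c$,
$$f_{\rm Lip}(G)\ge\frac c\gamma\big(\sqrt{k/n}+\kappa/d\big)-o_{\mathbb P}(d^{-1/2}+\zeta/\gamma).$$

For $d<\infty$, condition on $u$. With probability tending to one, every row $Y(a)$ satisfies
$$\mathbb E|Y(a)|^2\asymp\kappa^2/d,\qquad\mathbb E|Y(a)|^4\le3(\mathbb E|Y(a)|^2)^2+O(d^{-3}),$$
with universal constants in the first relation. Hölder's inequality gives $\mathbb E\|Y\|_{1,n}\ge c\kappa/\sqrt d$. Since $\mathbb E\|Y\|_{1,n}^2\le2\kappa^2/d$, Paley–Zygmund gives $\|Y\|_{1,n}\ge c\kappa/\sqrt d$ with probability at least $c$.

Using whichever of the two lower bounds is larger in (22) proves the first inequality of (a).

**Step 5: the smooth backbone.** Let $H$ be an even function with $H'(x)=\max\{-1,\min\{4x,1\}\}$. Let $(c_i)$ be the positive unit vector proportional to $(1/\bar\lambda_i)$. Define $f_{\rm sm}$ by $g(z)=\sum_ic_iH(z_{2i-1})$ and $\rho_{\rm out}=\mathrm{id}$. Then $L_\theta\le5$.

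On the support of $\varphi_{2i}$, we have $H'(\varphi_{2i-1})=w_i$. Hence
$$
\eta_i:=-\int H'(\varphi_{2i-1})\varphi_{2i}=\frac{\sqrt{p_0}+\sqrt{p_i}}{2\sqrt2}\ge\frac14 .
$$

Expand $g$ using (19). The sampling error and the term linear in $Y$ are $O_{\mathbb P}(\zeta)$. The quadratic remainder is $O_{\mathbb P}(1/d+\zeta^2/\gamma^2)$. By (20),
$$
f_{\rm sm}(G)-f_{\rm sm}(W_\gamma)=-\frac1\gamma\sum_ic_i\eta_i(X_{2i-1}+B_{2i-1})+o_{\mathbb P}(\zeta/\gamma).
$$
The deterministic part of the sum is at least $c\kappa/d$. The random part is centered and asymptotically Gaussian, with variance at least $c/n$. It therefore exceeds $c/\sqrt n$ with probability at least $c$. This proves the second inequality of (a).

**Step 6: the domain term.** Obtain $W'$ by replacing $\beta$ with $\beta+t$, for small $t>0$. The sum of $a_j\otimes b_j$ over a pair does not depend on $\beta$. So only the terms with coefficient $\gamma$ change.

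Different pairs act on orthogonal subspaces, and each $a_j,b_j$ moves by at most $t$ in $L^2$. Hence $0<\|T_{W_\gamma}-T_{W'}\|\le4\gamma t$.

On $\{I=0\}$, each pair of token coordinates has length at least $1$ and rotates by the angle $t$. For small $t$, the original token remains the nearest point of $\mathcal T$. Therefore
$$f_{\rm Lip}(W')\ge2p_0\sqrt m\,\sin(t/2)\ge c\sqrt k\,t,$$
which proves (b). ∎
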